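# Inclusion and Minimal Unions for Finite Unions of Pattern Languages: Solvable with Two Variables, Unsolvable with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern is a string of constants and variables, and its language consists of the strings obtained by replacing the variables with nonempty constant strings. We determine how many variables per pattern can be allowed if finite unions of pattern languages over a finite alphabet are to be compared and minimized effectively. We give an algorithm that decides whether the language of an arbitrary pattern is contained in a finite union of two-variable pattern languages. Consequently, for every $k$, a minimal union of at most $k$ two-variable pattern languages containing a given sample is computable, and these unions can be inferred consistently and conservatively from positive data. No polynomial time bound is claimed. The number two is optimal for every finite alphabet with at least two letters. With three variables, inclusion of finite unions is undecidable. Moreover, for every sufficiently large fixed $k$, minimal unions are not computable, and no machine that conjectures at most $k$ three-variable patterns infers the class conservatively.

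## 1 Introduction

A machine that learns from positive data never sees a string outside the unknown language, so no example can tell it that its guess is too large. The usual remedy is to guess a minimal language containing the examples. For instance, the strings

$$0101,\quad 110110,\quad 1001,\quad 01000$$

are explained by the pattern $x$, but also by the more specific pair $\{xx,\ x00y\}$. We study when a most specific set of $k$ patterns can be found.

Shinohara [Shi83] for $k=2$, and Wright [Wri89a] for every $k$, showed that unions of $k$ pattern languages are identifiable in the limit. Arimura, Shinohara and Otsuki [ASO93] found minimal unions of $k$ *tree* pattern languages in polynomial time when the alphabet has more than $k$ symbols. They pointed out that the corresponding question for strings was open apart from Wright's work on one-variable patterns [Wri89b]. They later treated patterns without repeated variables over large alphabets [ASO94].

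The method of [ASO93] depends on compactness: a language contained in a union is contained in one of its members. This fails for strings over a fixed alphabet. Over $\{0,1\}$,

$$L(01x01)\subseteq L(x00y)\cup L(x11y)\cup L(xx)\cup L(xx01),$$

because a string on the left that avoids $00$ and $11$ is a power of $01$. No single language on the right contains the left side.

In general, even inclusion between two pattern languages is undecidable [JSSY95]. This holds for each fixed finite alphabet with at least two letters [FR10], and under a large fixed bound on the number of variables [BF12]. Undecidability results for finite sets of patterns appear in [KMPS95, KR95], and [JNP+26] gives a recent overview. The decidable cases known to us include patterns of equal length and one-variable patterns [Ang80], and alphabets with spare letters [Fil88]. We know of no earlier decision procedure, for arbitrary finite alphabets, for inclusion in even one two-variable pattern language. (We could not consult [Bre25], which concerns lowering the number of variables in the inclusion problem.)

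In this paper we locate the boundary for finite unions exactly. Section 2 collects the basic notions. In Section 3 we show that inclusion in a finite union of two-variable pattern languages is decidable, with no restriction on the included pattern. In Section 4 we use this to find minimal unions.

The main work is in Section 5, where we prove a substitute for compactness: if such an inclusion fails, then it fails on a product of boundedly many strings of short period. Starting from any counterexample, we replace the middle of each complicated variable value by a random string that behaves like a sequence of new letters. Making a substituted string recognizable is a familiar idea when spare letters exist [Fil88]. Here there are none, and the difficulty is to prevent new matches where the random string meets the old one.

In Section 6 we show that these results fail for three variables when the alphabet has at least two letters and $k$ is large. Undecidability of inclusion does not by itself settle the minimal union problem, since a minimal single pattern language is always computable [Ang80].

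## 2 Preliminaries

### 2.1 String pattern languages

Let $\Sigma$ be a finite alphabet. A *pattern* is a nonempty string of letters of $\Sigma$, called constants, and variables. A *substitution* $\sigma$ replaces each variable by a string in $\Sigma^+$. We write $L(p)$ for the set of all $\sigma(p)$, and $L(Q)=\bigcup_{q\in Q}L(q)$ for a set $Q$ of patterns. We write $p\le q$ if $p$ arises from $q$ by replacing variables with patterns. This relation is decidable and implies $L(p)\subseteq L(q)$.

An *$m$-variable pattern* has at most $m$ distinct variables, each occurring any number of times. A pattern is *regular* if no variable occurs twice; its language is then a regular set. We denote by $\mathcal P_m^k$ the class of sets of at most $k$ $m$-variable patterns, and by $\mathcal{PL}_m^k$ the class of their languages. Since $w\in L(p)$ implies $|p|\le|w|$, each string is generated by only finitely many patterns up to renaming.

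An occurrence of a factor *starts at position $j$* if exactly $j$ letters precede it. It *ends at position $j$* if its last letter is the $j$-th. A string has *period* $g\ge1$ if any two of its letters at distance $g$ are equal.

**Lemma 1.** (Fine and Wilf [FW65]) A string with periods $g,g'$ and length at least $g+g'-\gcd(g,g')$ has period $\gcd(g,g')$.

Fix $t\ge1$. A *piece* is a nonempty string with a period at most $t$; in particular, every nonempty string of length at most $t$ is a piece. Let $\|w\|_t$ be the least number of pieces whose product is $w$. This number is subadditive and does not increase on taking factors. A *spot* is a string of length $2t$ that is not a piece.

**Lemma 2.**

1. Distinct occurrences of the same spot start more than $t$ apart.
2. If no spot occurs in $w$, then $\|w\|_t\le2$.
3. A given spot occurs at most $2\|w\|_t$ times in $w$.

*Proof.* (1) Otherwise their distance is a period of the spot.

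(2) This is clear if $|w|<2t$. Otherwise consider two consecutive factors of length $2t$, with least periods $g,g'\le t$. By Lemma 1 their overlap has period $\gcd(g,g')$. The overlap contains a full period of each factor, so both factors have period $\gcd(g,g')$, and $g=g'$. Hence $w$ has period $g$.

(3) Every occurrence crosses a border between pieces, and by (1) at most two cross the same border. □

### 2.2 Inductive inference from positive data

An *inference machine* for $\mathcal{PL}_m^k$ is an algorithm that reads an enumeration of a language and outputs a member of $\mathcal P_m^k$ after each string. It *identifies* the class if, on every enumeration of every nonempty $L\in\mathcal{PL}_m^k$, its outputs converge to a set defining $L$. It is *consistent* if each conjecture covers the strings read so far. It is *conservative* if it never changes a conjecture that still covers them. A conservative machine that identifies $L$ never conjectures a proper superset of $L$ on an enumeration of $L$, since it would keep that conjecture forever.

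The *minimal union problem* for $\mathcal{PL}_m^k$ is the following.

> Given: a finite nonempty set $S\subseteq\Sigma^+$.
>
> Problem: find $P\in\mathcal P_m^k$ with $S\subseteq L(P)$ such that no $P'\in\mathcal P_m^k$ satisfies $S\subseteq L(P')\subsetneq L(P)$.

The next two lemmas are standard; see [Ang80, Wri89a, ASO93].

**Lemma 3.** For every $K\subseteq\Sigma^+$ and $k\ge0$ there is a finite $T\subseteq K$ such that every union of at most $k$ pattern languages containing $T$ contains $K$.

*Proof.* If $K$ is empty, take $T=\emptyset$. Otherwise choose $w\in K$. For $k=0$ take $\{w\}$. For $k>0$ take $w$ together with the sets given by induction for $K-L(q)$ and $k-1$, where $q$ runs over the finitely many patterns generating $w$. □

**Lemma 4.** If the minimal union problem for $\mathcal{PL}_m^k$ is solvable, then a consistent and conservative machine identifies $\mathcal{PL}_m^k$.

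*Proof.* Keep the current conjecture while it covers the sample, and otherwise compute a minimal union for the sample. No conjecture properly contains the target. Once the set $T$ of Lemma 3 for the target has been read, the conjecture contains the target. It therefore equals the target and is never changed. □

## 3 Unions of two-variable pattern languages

In this section $p$ is an arbitrary pattern, $Q$ is a finite set of two-variable patterns, and $R$ is a regular set given by a finite automaton. A *counterexample* is a substitution $\sigma$ with $\sigma(p)\notin L(Q)\cup R$. We postpone the proof of the following theorem to Section 5.

**Theorem 5.** From $p,Q,R$ one can compute numbers $t$ and $N$ with this property. If there is a counterexample, then there is a counterexample $\sigma$ with $\|\sigma(X)\|_t\le N$ for every variable $X$ of $p$.

The theorem does not bound the lengths of the pieces. These are handled by Presburger arithmetic, the decidable first-order theory of the natural numbers with addition.

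**Lemma 6.** Given $p,Q,R,t,N$, it is decidable whether a counterexample as in Theorem 5 exists.

*Proof.* We have $\|w\|_t\le N$ iff $w=w_1\cdots w_N$, where $w_j$ is the prefix of some length $n_j\ge0$ of an infinite string $v_j^\omega$ with $1\le|v_j|\le t$. Fix the strings $v_j$ for every variable of $p$; there are finitely many choices. Regard the lengths $n_j$ as unknowns, with positive sum for each variable.

The length of $\sigma(p)$ is affine in the unknowns. For each $b\in\Sigma$, the statement "the $i$-th letter of $\sigma(p)$ is $b$" is a Boolean combination of linear inequalities and congruences with constant moduli.

Now $\sigma(p)\in L(q)$ iff there are positive lengths for the variables of $q$ such that the total length is right, each constant of $q$ agrees with the letter at its position, and any two occurrences of a variable agree letter by letter. All positions involved are affine expressions, so this is a Presburger formula.

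Membership in $R$ is also Presburger definable, because the action of the length-$n$ prefix of $v^\omega$ on the automaton is effectively ultimately periodic in $n$. Thus it suffices to decide finitely many Presburger sentences. □

Theorem 5 and Lemma 6 give our principal result.

**Theorem 7.** Given a pattern $p$, a finite set $Q$ of two-variable patterns and a regular set $R$ over a finite alphabet, it is decidable whether $L(p)\subseteq L(Q)\cup R$. In particular, inclusion and equivalence are decidable for finite unions of two-variable pattern languages.

The same holds when variables may be erased. Apart from the empty string, the erasing language of a pattern is the union of the languages of the patterns obtained by deleting some of its variables.

## 4 Finding a minimal union

Figure 1 gives the algorithm.

```
procedure MINUNION(S, k);
begin
1   let n be the greatest length of a string in S;
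2   let F be the family of all sets P of at most k patterns of length
        at most n over the variables x, y such that S ⊆ L(P);
3   P := {x};
4   while some P' in F satisfies L(P') ⊊ L(P) do P := P';
5   return P;
end.
```

Figure 1: Computing a minimal union of two-variable pattern languages.

**Theorem 8.** Over every finite alphabet, the minimal union problem for $\mathcal{PL}_2^k$ is solvable, uniformly in $k\ge1$.

*Proof.* The test in Line 4 is decidable by Theorem 7, and the loop stops because $F$ is finite. Suppose that $S\subseteq L(P')\subsetneq L(P)$ for the output $P$ and some $P'\in\mathcal P_2^k$. Discard the members of $P'$ that generate no string of $S$, and rename the variables. The result is a member of $F$ that passes the test in Line 4, a contradiction. □

By Lemma 4 we obtain the following.

**Corollary 9.** For every finite alphabet and every $k\ge1$, a consistent and conservative machine identifies $\mathcal{PL}_2^k$ from positive data.

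## 5 Finding a simple counterexample

We now prove Theorem 5. Let $\ell\ge2$ bound the lengths of $p$ and of the members of $Q$. Compute a morphism $\eta$ from $\Sigma^*$ onto a finite monoid that recognizes $R$ and the language of every regular pattern of length at most $\ell$. Let $s$ be the size of the monoid, and put

$$C=20s\ell,\qquad D=\ell C.$$

Compute an integer $\lambda\ge\max(\ell,s,3)$ so large that $t=\lambda^2$ satisfies

$$8\ell D(2D+1)(4\lambda+1)\le t,\tag{1}$$

$$4D^2t^2\cdot2^{\,3-\lambda/(3s)}<1.\tag{2}$$

Put $N=2C$ and $B=6\ell t$. From now on we write $\|w\|$ for $\|w\|_t$.

We begin with a form of the classical dichotomy for regular sets [GS66].

**Lemma 10.** If $\|H\|>2s$, then there are strings $\alpha,\beta,u,v$ with $|\alpha|,|\beta|<s$, $u\ne v$ and $|u|=|v|\le3s$, such that $\eta(G)=\eta(H)$ for all $G\in\alpha\{u,v\}^*\beta$.

*Proof.* View the monoid as a deterministic automaton under right multiplication, and run it on $H$. By repeatedly jumping to the last visit of the current state, factor $H$ into at most $s$ loops and fewer than $s$ single letters. One of these loops, at a state $\mu$, is not a piece.

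Let $u_0$ be a shortest nonempty loop at $\mu$. Since $|u_0|\le s\le t$, the former loop is not a prefix of $u_0^\omega$. So it begins with $u_0^ju'b$, where $u'$ is a proper prefix of $u_0$, $b$ is a letter, and $u'b$ is not a prefix of $u_0$. Complete $u'b$ to a loop $v_0$ at $\mu$ of length less than $2s$.

Take $u=u_0v_0$ and $v=v_0u_0$. Let $\alpha$ and $\beta$ label shortest paths from the initial state to $\mu$ and from $\mu$ to $\eta(H)$. □

### 5.1 Choosing the cuts

Let $\sigma$ be a counterexample and $w=\sigma(p)$. Call a variable $X$ of $p$ *heavy* if $\|\sigma(X)\|>C$. If no variable is heavy, there is nothing to prove. So we assume that one is.

For heavy $X$, let $a_X$ be the first spot in $\sigma(X)$ starting at a position at least $B$. It exists by Lemma 2(2). The *head* of $\sigma(X)$ is its prefix ending $4t$ letters after the start of this occurrence. By Lemma 2(2), the head is a product of at most $6\ell+2+4$ pieces. Define the *tail* symmetrically from the right. Since $C\ge2(6\ell+6)+2s$, the head and tail are separated by a *middle* that needs more than $2s$ pieces.

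Removing all copies of the middles splits $w$ into factors called *zones*. The zones together consist of at most $D$ pieces.

Let $a_0$ be the first spot in $w$ starting at a position at least $\ell$, and let $\delta$ be that position. It starts no later than the chosen occurrence of $a_X$ in the first heavy variable $X$ of $p$.

Let $\Delta$ be the set of numbers $j$ such that, within some zone, an occurrence of some $a_X$ starts exactly $j$ letters before either the start of an occurrence of $a_0$ or the end of the zone.

**Lemma 11.** There is an integer $r$ with $3t\le r\le4t$ such that

$$|r-j|>2\lambda\quad\text{and}\quad|r+\delta-j|>2\lambda\qquad\text{for all }j\in\Delta,\tag{3}$$

and such that the corresponding condition with left and right exchanged also holds.

*Proof.* By Lemma 2(3), $\Delta$ has at most $\ell\cdot2D(2D+1)$ members. Each excludes at most $2(4\lambda+1)$ values, and the same count applies to the mirror condition. By (1), at most $t$ of the $t+1$ values are excluded. □

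Fix such an $r$. For heavy $X$ write

$$\sigma(X)=U_XH_XV_X,$$

where $U_X$ ends $r$ letters after the start of the chosen occurrence of $a_X$, and $V_X$ is defined symmetrically. Then $|U_X|,|V_X|\ge B+r$. Also $H_X$ contains the middle, so $\|H_X\|>2s$.

The factors left when all copies of the $H_X$ are removed from $w$ are called *gaps*. Every gap is a factor of a zone and has length at least $B$. The first gap contains the chosen occurrence of $a_0$ and the $t$ letters after it.

### 5.2 Replacing the middle parts

We replace each $H_X$ by a string $G_X$, called a *filler*. Let $\sigma'(X)=U_XG_XV_X$ for heavy $X$, let $\sigma'$ agree with $\sigma$ otherwise, and put $w'=\sigma'(p)$. Thus $w'$ consists of the same gaps as $w$, separated by *copies* of the fillers.

**Lemma 12.** The fillers can be chosen so that $\eta(G_X)=\eta(H_X)$, $B\le|G_X|\le Ct$, and the following holds.

> (U) The factor of length $\lambda$ at position $j$ of $G_X$ occurs in $w'$ only at position $j$ of copies of $G_X$.

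In particular, no factor of length $\lambda$ of a filler is a factor of a gap.

*Proof.* Apply Lemma 10 to $H_X$ and put $G_X=\alpha\xi_1\cdots\xi_B\beta$. Choose the blocks $\xi_i\in\{u,v\}$ uniformly, independently for all $i$ and $X$. The conditions on $\eta$ and on the length always hold, and the length does not depend on the choices.

A *window* is an interval of length $\lambda$ in a filler. There are at most $Dt$ windows. Condition (U) can fail only if the content of a window $W$ of $G_X$ equals one of the following.

* A factor of length $\lambda$ of a gap. There are at most $D(t+\lambda)\le2Dt$ such strings: at most $t$ inside each piece and $\lambda$ across each border.
* The content of an interval $W'$ of $w'$ of length $\lambda$ that meets a copy of some $G_Y$ and is not a copy of $W$. There are at most $\ell(Ct+\lambda)\le2Dt$ such intervals, and each lies inside a copy of $U_YG_YV_Y$.

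Fix one such event. The window $W$ contains at least $\lambda/(3s)-3$ whole blocks, which form an interval $W^\circ$. Fix all other blocks. We claim that at most one content of $W^\circ$ gives the equality.

This is clear in the first case, and in the second if $Y\ne X$. If $Y=X$, the equality says that in $U_XG_XV_X$ the letter at $i$ equals the letter at $i+g$ for every $i\in W^\circ$, with a fixed $g\ne0$. Adding $g$ repeatedly leads out of $W^\circ$, so every letter in $W^\circ$ is determined.

Each of the at most $4D^2t^2$ events therefore has probability at most $2^{3-\lambda/(3s)}$. By (2), some choice avoids them all. □

### 5.3 Transferring a match

Give the $j$-th letter of every copy of $G_X$ the *color* $(X,j)$, and leave the gaps uncolored. The next lemma is the only place where the restriction to two variables is used.

**Lemma 13.** Let $q\in Q$ and $\tau(q)=w'$. Then any two occurrences of the same variable of $q$ cover identically colored factors of $w'$.

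*Proof.* We identify an occurrence of a variable with the interval of $w'$ that it covers. It suffices to prove the following.

> (∗) If one occurrence of a variable meets a copy of $G_X$, then every occurrence of that variable meets a copy of $G_X$ in the same relative position.

By (U), this holds whenever the overlap has at least $\lambda$ letters. Call a variable *long* if its value has length at least $5t$. Since $|w'|>B$, some variable is long.

**Case 1: one variable is not long.** Let $y$ be the long variable. The stretches before, between and after the occurrences of $y$ have length less than $5\ell t$. So the first $\lambda$ letters of $\tau(y)$ occur in the first gap, and its last $\lambda$ letters occur in the last gap. Also, no copy of a filler meets the first or last stretch.

Suppose that a copy is not inside one occurrence of $y$. Then there is a stretch between two consecutive occurrences, possibly empty, such that the copy lies neither wholly to its left nor wholly to its right. The copy has length at least $B\ge5\ell t+2\lambda$. Hence it contains the $\lambda$ letters just before the stretch or the $\lambda$ letters just after it. These are the last or first $\lambda$ letters of $\tau(y)$, contrary to (U).

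Thus every copy lies inside an occurrence of $y$, and (∗) follows.

**Case 2: every variable is long.** An overlap of fewer than $\lambda$ letters is then at an end of both the occurrence and the copy. By symmetry, assume that an occurrence of a variable $z$ ends at position $j$ of a copy of $G_X$, where $1\le j<\lambda$. Let $x$ be the first variable of $q$; possibly $z=x$.

More than $\ell$ letters of the copy remain, so another variable occurrence follows, after fewer than $\ell$ constants. Call its variable $y$. It starts at a position $j'<2\lambda$ of the copy, and its first $\lambda$ letters lie in the copy. By (U),

$$\text{every occurrence of $y$ starts at position $j'$ of a copy of $G_X$.}\tag{4}$$

The first occurrence of $x$ starts in the first gap. Hence $y\ne x$.

We need one fact about each of $\tau(z)$ and $\tau(x)$. Since $z$ is long, $\tau(z)$ ends with the suffix $z^\circ$ of $U_X$ of length $r+\lambda$, followed by $j$ letters. The spot $a_X$ starts at position $\lambda$ of $z^\circ$.

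Next, the variable occurrence preceding the first $y$ is an occurrence of $x$. By (4), it ends between $\ell$ letters before and $2\lambda$ letters after the start of a copy of $G_X$. Since $x$ is long and $3t\le r\le4t$, the string $\tau(x)$ contains $a_X$ with at least $t-2\lambda\ge\ell$ letters before it and at least $t-\ell\ge\lambda$ letters after it.

Now look at the first occurrence of $x$, which starts at a position $c_0<\ell$. In $w'$, as in $w$, the first spot at a position at least $\ell$ is $a_0$, at position $\delta$. So this occurrence contains $a_0$ and the next $\lambda$ letters. Let $x^\circ$ be the prefix of $\tau(x)$ ending there. Then $x^\circ$ is a factor of the first gap, and $a_0$ starts at its position $\delta-c_0$.

Take any occurrence of $z$. It is followed by $c<\ell$ constants and then by $x$, by the end of $q$, or by $y$.

*(a) It is followed by $x$.* Then $w'$ has a factor $F=z^\circ g\,x^\circ$ with $|g|=j+c<2\lambda$. Both $z^\circ$ and $x^\circ$ are factors of gaps, so by (U) a copy of a filler shares fewer than $\lambda$ letters with each of them. The copy thus shares fewer than $4\lambda$ letters with $F$, and cannot lie inside $F$. Nor can it contain the first $\lambda$ or the last $\lambda$ letters of $F$.

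Hence $F$ without its first and last $\lambda$ letters lies in a gap. This part contains occurrences of $a_X$ and $a_0$ whose starts are at distance

$$r+j+c+\delta-c_0.$$

That number belongs to $\Delta$ and is within $2\lambda$ of $r+\delta$, contrary to (3).

*(b) It is followed by the end of $q$.* Then $w'$ has a suffix $z^\circ g$ with $|g|=j+c$. As in (a), this suffix without its first $\lambda$ letters lies in a gap. That gap is the last one, which is a suffix of the last zone. So $r+j+c\in\Delta$, again contrary to (3).

*(c) It is followed by $y$.* By (4), it ends at position $j'-c$ relative to the start of a copy of $G_X$. The occurrence of $a_X$ in its factor $z^\circ$ is then at distance $|j'-c-j|<3\lambda\le t$ from the chosen occurrence of $a_X$ in the adjacent copy of $U_X$. By Lemma 2(1) they coincide, so $j'-c=j$.

Only (c) is possible, and it gives (∗). □

**The proof of Theorem 5.** For heavy $X$ we have $\|\sigma'(X)\|\le2(6\ell+6)+C\le N$, and the other variables satisfy the bound already. Since $\eta(w')=\eta(w)$, we have $w'\notin R$. It remains to show that $w'\notin L(Q)$.

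Suppose that $\tau(q)=w'$ with $q\in Q$. The images of the symbols of $q$ cut $w'$ at fewer than $\ell$ places. Cut $G_X$ at every position at which one of its copies is cut. This divides $G_X$ into at most $\ell$ nonempty segments, and a constant of $q$ falling in a copy of $G_X$ covers a segment of length one.

Replace each longer segment by a new variable. We obtain a regular pattern $\rho_X$ of length at most $\ell$ with $G_X\in L(\rho_X)$. Since $\eta(G_X)=\eta(H_X)$, also $H_X\in L(\rho_X)$. So $H_X$ divides into corresponding nonempty segments, and each one-letter segment of $G_X$ corresponds to the same letter in $H_X$.

In $w'$, replace each segment of each copy of $G_X$ by the corresponding segment of $H_X$. The result is $w$, and the constants of $q$ are unaffected. Each variable occurrence consists of gap letters and whole segments. By Lemma 13, all occurrences of one variable turn into the same nonempty string. Therefore $w\in L(q)$, which contradicts the choice of $\sigma$. □

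## 6 Unions of three-variable pattern languages

In this section $\Sigma$ contains two letters $0$ and $1$. Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. The statement $\varphi_e(e)\ne o$ includes the case that $\varphi_e(e)$ is undefined.

### 6.1 Describing incorrect computations

Describing the incorrect computations of a counter machine by patterns is an idea from [JSSY95, KR95]. The arithmetic coding below follows [Min67, Con72].

Fix a deterministic counter machine with final states $f_0,f_1$ that, on input $e$, reaches $f_o$ iff $\varphi_e(e)=o$ [Min67]. It idles once it is in a final state. Assign distinct primes to its states and counters, and let $d$ be their product. The *code* of a configuration is the prime of its state, multiplied by the prime of each counter raised to the value of that counter. The initial code $n(e)$ is computable and at least $e$.

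Let $I$ be the set of residues of codes modulo $d$. A code is divisible by exactly one state prime, so $I\subseteq\{2,\dots,d-1\}$. The residue $i$ of a code $n$ determines the state and which counters are zero. Hence the next code is $c_in$, for a positive rational $c_i$ depending only on $i$. The denominator of $c_i$ divides both $d$ and $n$, so $c_id$ and $c_ii$ are integers. Let $I_o\subseteq I$ consist of the residues with state $f_o$.

Fix $o\in\{0,1\}$ and let $h_o$ be the string $101o1$. A *rule* is a quadruple $(\theta,i,h,c)$ of one of the forms

$$(\varepsilon,\ i,\ h_o,\ 1)\quad(i\in I),\qquad\qquad(y1,\ i,\ 1^i,\ c_i)\quad(i\in I-I_o).$$

A rule is meant to say that, after a prefix matching $\theta$, a run $0^n$ with $n\equiv i \pmod d$ must be followed by $h0^{cn}1$. Each rule gives the following *tests*, in which variables may be erased:

* (a) $\theta\,x^d0^ih'b$, where $h'$ is a nonempty prefix of $h$, $b\in\{0,1\}$, and $h'b$ is not a prefix of $h0$;
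* (b) $\theta\,x^d0^ih\,x^{cd}0^{ci+1}$;
* (c) $y\,x^d0^jh\,x^{cd}0^g1$, where $j\in\{i,d+i\}$ and $1\le g<cj$;
* (d) $\theta\,x^d0^ih'$, where $h'$ is a prefix of $h$ ending in $1$.

Let $F_o$ consist of the strings that end in $1$ and either match a test (d) or have a prefix matching a test (a), (b) or (c). For a test $\pi$ of the first three kinds, these strings are described by $\pi z1$, together with $\pi$ itself if $\pi$ ends in $1$. Deleting variables in all possible ways shows that $F_o$ is a finite union of three-variable pattern languages.

**Lemma 14.** $\varphi_e(e)=o$ iff some binary string that begins with $0^{n(e)}101o$ and ends in $1$ lies outside $F_o$.

*Proof.* Let $n_0=n(e),n_1,\dots$ be the codes of the computation on $e$, with residues $i_0,i_1,\dots$.

Suppose first that $w\notin F_o$ is such a string.

*Claim.* Let $(\theta,i,h,c)$ be a rule. If $w$ begins with $u0^n1$, where $u$ matches $\theta$ and $n=da+i$, then $w$ begins with $u0^nh0^{cn}1$.

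By (d) and (a) with $x=0^a$, the prefix $u0^n$ is followed by $h0$. Since $w$ ends in $1$, it is followed by $h0^{n'}1$ for some $n'\ge1$. Test (b) gives $n'\le cn$. Suppose that $n'<cn$, and put

$$a'=\min\bigl(a,\lfloor(n'-1)/(cd)\rfloor\bigr),\qquad g=n'-cda'\ge1.$$

If $a'=a$, then $g<ci$, and we take $j=i$. Otherwise $g\le cd$, and we take $j=d+i$. In both cases $g<cj$ and $da'+j\le n$, so (c) matches with $x=0^{a'}$. This contradiction proves the claim.

Apply the claim to $(\varepsilon,i_0,h_o,1)$, and then to the rules of the second form for $i_0,i_1,\dots$. Since $w$ is finite, some $i_j$ lies in $I_o$. Thus $\varphi_e(e)=o$.

Conversely, let $T$ be least with $i_T\in I_o$. By determinism, $n_0,\dots,n_T$ are distinct. We show that

$$Z=0^{n_0}\,h_o\,0^{n_0}1^{i_0}\,0^{n_1}1^{i_1}\cdots0^{n_T}1^{i_T}$$

is not in $F_o$.

If $v^d$ is a factor of $Z$, then $v\in0^*$. Indeed, runs of ones in $Z$ are shorter than $d$. If $v$ contained both letters, then $v^3$ would contain some $10^g1$ with $g\ge1$, and $v^d$ would contain it at least $d-2\ge3$ times. But $Z$ contains each such factor at most twice. So in any match of a test, $x=0^a$ for some $a\ge0$.

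Call the maximal runs of at least two zeros *blocks*. In a match of (a), (b) or (d), the factor $x^d0^i$ is a whole block of some length $n\equiv i\pmod d$. If $\theta=\varepsilon$, it is the first block. If $\theta=y1$, it is neither the first nor, as $i\notin I_o$, the last. In both cases it is followed in $Z$ by $h0^{cn}1$, which excludes the match.

In a match of (c), the factor $x^d0^j$ ends a block of length $n\ge da+j$ that is followed by $h0$. If $h=h_o$, this is the first block. If $h=1^i$, it is a later block with residue $i$. In both cases the next block has length $cn\ge cda+cj>cda+g$, whereas the test requires exactly $cda+g$ zeros. □

### 6.2 Two candidates for a minimal union

We next construct, for each $e$, two candidate unions such that at least one of them equals their intersection, but no algorithm can always select such a one.

**Lemma 15.** There is a number $k_0$, depending only on $\Sigma$, such that for all $m\ge3$ and $k\ge k_0$ there are a language $K$ and a computable sequence of binary strings $A_e$, with $|A_e|\ge e$, that satisfy the following. Here $p_{e,0}=A_e0x$ and $p_{e,1}=A_ex0$.

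1. $K$ is a union of $k-1$, and not of fewer, $m$-variable pattern languages.
2. $L(p_{e,o})\subseteq K\cup L(p_{e,1-o})$ iff $\varphi_e(e)\ne o$.
3. $A_e0v00\notin K$ for every binary $v$ without the factor $11$.
4. $K$ contains neither $A_e00$ nor any string obtained from it by flipping one bit of $A_e$.

*Proof.* Put

$$K'=F_0\ \cup\ F_10\ \cup\ \Sigma^*1011\Sigma^*00\ \cup\ \Sigma^*(\Sigma-\{0,1\})\Sigma^*.$$

Choose $k_0\ge2$ so that $K'$ is a union of $k_0-1$ three-variable pattern languages. We first verify (2)–(4) for $K'$ and the strings $0^n101$, where $n=n(e)$.

For (2), only binary strings matter. The binary strings of $L(p_{e,0})-L(p_{e,1})$ are those that begin with $0^n1010$ and end in $1$. Such a string is in $K'$ iff it is in $F_0$. The binary strings of $L(p_{e,1})-L(p_{e,0})$ are the strings $w0$ where $w$ begins with $0^n1011$. If $w$ ends in $0$, then $w0\in K'$. If $w$ ends in $1$, then $w0\in K'$ iff $w\in F_1$. Lemma 14 now gives (2).

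A binary string ending in $00$ can be in $K'$ only if it contains $1011$. This gives (3). It also gives (4), since $0^n10100$ avoids $1011$ and the only single flip that creates this factor is at the second last letter.

To obtain (1), put $A_e=1^k0^n101$ and $K_j=1^kK'\cup\{1^i:1\le i\le j\}$ for $0\le j<k$. Properties (2)–(4) carry over to every $K_j$. Let $\kappa_j$ be the least number of $m$-variable patterns defining $K_j$. Then $\kappa_0\le k-1$ and $\kappa_{j+1}\le\kappa_j+1$.

Also $\kappa_{k-1}\ge k-1$. Indeed, a pattern with a variable that generates $1^i$, where $i<k$, also generates a string of length less than $k$ containing $0$. So each such $1^i$ needs its own constant pattern. Hence $\kappa_j=k-1$ for some $j$, and we take $K=K_j$. □

Put

$$L_e=K\cup\bigl(L(p_{e,0})\cap L(p_{e,1})\bigr).$$

By Lemma 15(2), $L_e=K\cup L(p_{e,o})$ iff $\varphi_e(e)\ne o$. This holds for at least one $o$, so $L_e\in\mathcal{PL}_m^k$ for every $e$.

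**Lemma 16.** If a pattern $q$ satisfies $L_e-K\subseteq L(q)\subseteq L_e$, then $p_{e,0}\le q$ or $p_{e,1}\le q$.

*Proof.* At least $(3/2)^j$ binary strings of length $j$ avoid $11$. So by Lemma 15(3), $L(q)$ has $\Omega((3/2)^n)$ binary strings of length $n$. If every variable of $q$ occurred at least twice, it would have at most $n^{|q|}2^{n/2}$. Hence some variable $z$ occurs exactly once.

By Lemma 15(4), $A_e00\in L(q)$. Fix a match and a letter covered by $z$. Replacing that letter by $x$ gives a pattern $q'\le q$. If the letter were in $A_e$, flipping it would give a string of $L(q)$ that is outside $K$ and does not begin with $A_e$. That string is outside $L_e$, a contradiction. So the letter is one of the last two, and $q'$ is $p_{e,1}$ or $p_{e,0}$. □

**Theorem 17.** Let $\Sigma$ be finite with at least two letters, and let $m\ge3$. Inclusion and equivalence are undecidable for finite unions of $m$-variable pattern languages. For every $k\ge k_0$, no conservative machine with conjectures in $\mathcal P_m^k$ identifies $\mathcal{PL}_m^k$, and the minimal union problem for $\mathcal{PL}_m^k$ is unsolvable.

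*Proof.* Lemma 15(2) shows that inclusion is undecidable. So is equivalence, since $L\subseteq L'$ iff $L\cup L'=L'$. By Lemma 4, it remains to rule out a conservative machine $M$ that identifies the class.

Take $T$ from Lemma 3 for $K$ and $k$. Up to renaming, only finitely many $m$-variable patterns generate a string of $T$; call them *short*. Let $\mathcal F$ be the finite family of sets of short patterns that define $K$. Choose $e_0$ so that every short pattern whose language is not contained in $K$ generates a string outside $K$ of length less than $e_0$. The objects $\mathcal F$ and $e_0$ are finite and independent of $e$, so they can be built into a program.

Given $e\ge e_0$, run $M$ on an effective enumeration of $L_e$. Wait for a conjecture that includes a member of $\mathcal F$, up to renaming, and contains a pattern $q$ with $p_{e,o}\le q$ for some $o$. Output such an $o$.

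This procedure stops. Eventually $M$ conjectures a set $P$ with $L(P)=L_e$. The short members of $P$ cover $T$ and therefore $K$. Their languages lie in $K$, because all strings of $L_e-K$ are longer than $e_0$. So they form a member of $\mathcal F$, and by Lemma 15(1) there are at least $k-1$ of them. The one remaining pattern must cover the nonempty set $L_e-K$, and Lemma 16 applies to it.

When the procedure stops, the language of the conjecture contains $K\cup L(p_{e,o})$, which contains $L_e$. Since $M$ never conjectures a proper superset of $L_e$, we have $K\cup L(p_{e,o})=L_e$. Hence $\varphi_e(e)\ne o$.

We have obtained a total computable function $f$, defined arbitrarily below $e_0$, with $f(e)\ne\varphi_e(e)$ for all $e\ge e_0$. An index $e\ge e_0$ of $f$ gives a contradiction. □

Theorems 7, 8 and 17 and Corollary 9 combine as follows.

**Corollary 18.** Let $\Sigma$ be a finite alphabet with at least two letters, and let $m\ge1$. Each of the following holds if and only if $m\le2$.

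1. Inclusion is decidable for finite unions of $m$-variable pattern languages.
2. Equivalence is decidable for these unions.
3. For every $k$, the minimal union problem for $\mathcal{PL}_m^k$ is solvable.
4. For every $k$, some conservative machine with conjectures in $\mathcal P_m^k$ identifies $\mathcal{PL}_m^k$.

## 7 Discussions

The proofs suggest why the boundary lies between two and three variables. In a two-variable pattern, the length of one value determines the length of the other, so a short repeated value can occur at only a few places in a long string. A third variable allows patterns of the form $y\,\pi(x)\,z$, which test for a repetition anywhere. The patterns of Section 6 repeat only one variable, so bounding the number of repeated variables by one does not restore solvability.

Our algorithms use a large monoid, Presburger arithmetic and exhaustive search. We have not determined whether minimal unions of $k$ two-variable pattern languages can be found in polynomial time for fixed $k$. By Theorem 17, two is the largest number of variables for which a polynomial time result for every $k$ could hold over a fixed finite alphabet with at least two letters.

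The constant $k_0$ comes from a universal machine and is very large. We leave open the case of three variables and small $k$, including inclusion in a single three-variable pattern language.
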